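# On Generalization Error Bounds of Gradient Methods with Discrete Noise: A Sharp Entropy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding Gaussian noise to gradient descent gives a generalization error of order $\sqrt T/n$ after $T$ steps on $n$ examples, even for non-convex objectives. The proofs compare two trajectories in KL-divergence. Li, Luo and Qiao (2020) asked what can be proved for discrete noise, such as that of mini-batch sampling, where this divergence is infinite. We answer the question for additive, data-independent noise.

For $M$-smooth objectives in dimension $d$, a small step size $\gamma$ and Gaussian initialization, there is a threshold at $(1+o(1))\gamma Md$ nats of noise per step. Above it, averaging a mini-batch from one fixed pool of vectors reproduces the output of the Gaussian method in total variation. This holds simultaneously for all datasets and all objectives with a Lipschitz Hessian, so the Gaussian generalization bounds carry over. Below the threshold, every noise distribution allows complete memorization on some problem where Gaussian noise generalizes.

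For noise with independent coordinates and Lipschitz losses, we find a second threshold. If the atoms of a coordinate have total mass $s$, a dimension-free $O(\sqrt T/n)$ bound holds when $s(1+\gamma M)^2<1$. When $s(1+\gamma M)^2>1$, overfitting can occur in $O(\log n)$ steps.

## 1 Introduction

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from an unknown distribution $\mathcal D$. A learner minimizes an objective $F(w,S)=\frac1n\sum_iF(w,z_i)$ over $w\in\mathbb R^d$. It is evaluated by a loss $\mathcal L(w,z)\in[0,C]$, which need not equal $F$. We study the noisy gradient method

$$
W_t=W_{t-1}-\gamma\nabla F(W_{t-1},S_{B_t})+\sigma\zeta_t, \tag{1}
$$

where $S_{B_t}$ is the whole sample or a batch from it, and the $\zeta_t$ are independent with law $\nu$. Its expected generalization error is $\mathrm{err}_{\mathrm{gen}}=\mathbb E[\mathcal L(W_T,\mathcal D)-\mathcal L(W_T,S)]$.

When $\nu$ is the standard Gaussian, (1) is (stochastic) gradient Langevin dynamics. Sharpening a result of Mou et al. (2018), Li, Luo and Qiao (2020) proved

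$$
\mathrm{err}_{\mathrm{gen}}=O\left(\frac{C\gamma}{n\sigma}\sqrt{\sum_{t=1}^T\mathbf g(t)}\right),\qquad 
\mathbf g(t)=\mathbb E\,\frac1n\sum_{i=1}^n\|\nabla F(W_{t-1},z_i)\|^2. \tag{2}
$$

Without noise, the stability argument for an $M$-smooth non-convex objective gives a bound that grows like $(1+\gamma M)^T/n$ (Hardt et al., 2016). The noise thus turns exponential growth into square-root growth. Which property of the noise is responsible, and how much noise is needed?

The proof of (2) uses the density of $\nu$. Li et al. extend it to log-Lipschitz densities and leave the discrete noise of SGD open. If $\nu$ has finite support, two consecutive iterates determine the gradient up to a finite list. Trajectories on neighboring datasets are then typically mutually singular, so their divergence says nothing.

Our main example is *mini-batch noise*. Fix a pool $a_1,\dots,a_m\in\mathbb R^d$ and set

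$$
\zeta_t=\frac1{\sqrt b}\sum_{j\in A_t}a_j,\qquad A_t\text{ a uniformly random }b\text{-subset of }[m]. \tag{3}
$$

The term $\sigma\zeta_t$ is an ordinary SGD step on $m$ auxiliary examples with linear objectives $-(\sigma\sqrt b/\gamma)\langle a_j,w\rangle$. After initialization, the only randomness is the choice of batches. The pool is public, and the objective, the loss and the data distribution may all depend on it.

### 1.1 Related Work

Most bounds for noisy gradient methods control a divergence at every step. This includes the works above, Pensia et al. (2018), Negrea et al. (2019), and the analysis of general additive channels by Wang et al. (2023). The time-independent bounds of Farghly and Rebeschini (2021), Futami and Fujisawa (2023) and Harel et al. (2025) for Langevin methods also use Gaussian noise.

Some discrete updates have been treated by changing the algorithm. Banerjee et al. (2022) sample signs with gradient-dependent probabilities, and Luo et al. (2022) round the gradient. In both cases the relevant divergence is finite. Neu et al. (2021) add Gaussian noise only in the analysis and pay for it with sensitivity terms. To our knowledge, no earlier result recovers (2) with less than one random bit per parameter and step, or identifies how many bits are needed.

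Our first proof combines ideas from three areas. Soft covering (Wyner, 1975; Han and Verdú, 1993) says that a random codebook simulates the output of a *fixed* channel once its rate exceeds the mutual information. Our channel depends on the objective, which is chosen after the pool. To handle this we use small Fourier bias, as in Alon and Roichman (1994) and Dodis and Smith (2005). We bound the information by a shift Harnack argument (Wang, 2014; Altschuler and Chewi, 2024) and a Gaussian change of variables in the style of Ramer (1974).

Balances between entropy and volume change also appear in control under communication constraints (Tatikonda and Mitter, 2004) and in dimension bounds for invariant measures of SGD (Camuto et al., 2021). Mironov (2012) showed that gaps in the support of a noise can leak data. Section 4 uses a gradient inequality of the kind introduced by Hairer and Mattingly (2006), and splits off a smooth part of the noise as in Bally and Rey (2016).

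### 1.2 Overview of Our Results

**The entropy threshold.** Logarithms are natural throughout. Put

$$
H^-=d\log\frac1{1-\gamma M},\qquad H^+=(1+17\gamma M)\,\gamma Md+1 .
$$

Both equal $(1+o(1))\gamma Md$ when $\gamma M\to0$ and $\gamma Md\to\infty$. The quantity $H^-$ is the largest amount by which one gradient step can reduce log-volume. We show that this is the entropy the noise has to supply.

1. **Sufficiency.** For every $\theta\in(0,1/2]$, there is a mini-batch noise with entropy $(1+O(\theta))H^+$, plus a logarithmic term, whose output is $\delta$-close in total variation to that of the Gaussian method (Theorem 8). For fixed $\theta$ the pool has polynomial size. In particular, (2) holds up to an error that can be made polynomially small (Corollary 9).
2. **Necessity.** For *every* noise with entropy below $H^-$, there is a problem on which the generalization error is close to $1$, while Gaussian noise has error $O(1/n)$ at all times (Theorem 12).

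For example, when $\gamma M=O(1/d)$, logarithmically many random bits per step can replace $d$ Gaussian variables.

**Noise with independent coordinates.** Large entropy alone is not enough. Suppose that each coordinate of the noise has atoms of total mass $s$ and a density otherwise. For Lipschitz losses, we prove a dimension-free $O(\sqrt T/n)$ bound when $s(1+\gamma M)^2<1$, and show that it fails when $s(1+\gamma M)^2>1$ (Theorem 14). The positive case includes uniform noise and sparse Gaussian noise, for which the one-step KL-divergence is infinite. The negative case includes every product noise with finite support.

**Scope.** Our noise is additive and does not depend on the data. We do not show that sampling the training examples themselves is enough. That noise depends on the current iterate and spans at most $n$ directions at each step.

## 2 Preliminaries

**Notations.** We write $\mathcal N_u=\mathcal N(0,uI_d)$, with $\mathcal N_0$ the point mass at the origin. Convolution is denoted by $*$, and $\hat\nu(\xi)=\int e^{i\langle\xi,x\rangle}\nu(dx)$. We identify a law with its density when it has one, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Matrix norms are operator norms. The data batches $B_t$ are independent of the sample, the initialization and the noise. We write $X_t$ for the iterates of (1) with $\nu=\mathcal N_1$.

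For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_P(dP/dQ)^{\alpha-1}$. It dominates the KL-divergence and satisfies data processing. It equals $\alpha\|v\|^2/(2u)$ for two translates of $\mathcal N_u$ that differ by $v$. It also satisfies

$$
D_\alpha(P_{XY}\|Q_{XY})\le D_\alpha(P_X\|Q_X)+\sup_xD_\alpha(P_{Y|x}\|Q_{Y|x}). \tag{4}
$$

**Assumption 1.**

1. Each $F(\cdot,z)$ is twice differentiable, $\|\nabla^2F\|\le M$, and $\nabla^2F$ is $M_3$-Lipschitz.
2. $\kappa:=\gamma M\le1/10$.
3. $W_0\sim\mathcal N_{\sigma_0^2}$ with $\sigma_0^2\ge\sigma^2/(2\kappa)$.

We put $\rho=\gamma\sigma M_3$. This parameter enters the entropy only through $\log\log(3+\rho)$. At inverse temperature $\beta$ we have $\sigma^2=2\gamma/\beta$, and the third condition reads $\sigma_0^2\ge1/(\beta M)$.

We use two known results. The first is restated in our normalization of the noise.

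**Lemma 2** (Li et al., 2020, Theorems 9 and 11). *With Gaussian noise and full gradients,*

$$\mathrm{err}_{\mathrm{gen}}\le\frac{2C\gamma}{n\sigma}\sqrt{\textstyle\sum_{t\le T}\mathbf g(t)}.$$

*For independent uniformly random data batches of a fixed size at most $n/2$, the same holds with $5.75$ in place of $2$, provided that $F$ is $L$-Lipschitz and $\gamma\le\sqrt2\sigma/(20L)$.*

**Lemma 3** (Bousquet and Elisseeff, 2002; Hardt et al., 2016). *If replacing one example changes $\mathbb E\mathcal L(W_T,z)$ by at most $\epsilon$, for every $S$ and $z$, then $|\mathrm{err}_{\mathrm{gen}}|\le\epsilon$.*

## 3 Soft-Covering Method

A Gaussian iterate is spread over a much larger scale than a single noise increment. It therefore carries only about $\gamma Md$ nats of information on the latest increment. We show that the increment can be replaced by any noise whose Fourier transform is correspondingly close to the Gaussian one.

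**Definition 4 (Bias).** The bias of $\nu$ at resolution $r>0$ is

$$\lambda_r(\nu)=\sup_{\xi\in\mathbb R^d}\ e^{-r^2\|\xi\|^2/2}\,\big|\hat\nu(\xi)-e^{-\|\xi\|^2/2}\big|.$$

The damping factor is needed because the Fourier transform of a discrete law returns arbitrarily close to $1$.

**Theorem 5 (Small-bias noise).** *Suppose that Assumption 1 holds. Let $0<\theta\le1/2$ and $0<r\le1/(4d)$. For every noise law $\nu$, every dataset and every $t\le T$,*

$$
\mathrm{TV}(W_t,X_t)\le T\Big[2rd(1+\rho)+3\big(\lambda_r(\nu)^2e^{(1+\theta)H^+}\big)^{\theta/2}\Big].
$$

**Proof.** By convexity of total variation, we may condition on the data batches. After dividing the iterates by $\sigma$, the recursion becomes $W_t=\Phi_t(W_{t-1})+\zeta_t$, where

$$
\|D\Phi_t-I\|\le\kappa,\qquad D\Phi_t\text{ is }\rho\text{-Lipschitz},\qquad W_0\sim\mathcal N_{u_0},\quad u_0\ge\frac1{2\kappa}. \tag{5}
$$

We use two lemmas, both proved in Appendix A.

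**Lemma 6 (Soft covering for all densities).** *Let $f$ be a positive probability density. Let $\varpi$ be a finite signed measure of total mass zero with $\sup|\hat\varpi|\le\lambda$, and let $\pi\ge\varpi$ be a finite positive measure. For $\theta>0$,*

$$
\tfrac12\|f*\varpi\|_1\le3(\lambda^{2\theta}Z)^{1/(1+2\theta)},\qquad 
Z=\iint\Big(\frac{f(x)}{f(x+v)}\Big)^\theta f(x)\,dx\,\pi(dv).
$$

**Lemma 7 (Shifts of a Gaussian iterate).** *Assume (5), let $t\ge1$, and let $q$ be the density of $\Phi_t(X_{t-1})$. For $\theta,r$ as in Theorem 5 and $0<p\le1$, put*

$$E_p(v)=\exp\Big(\theta(1+\theta)\big[\kappa(1+4\kappa)\|v\|^2+8p\kappa^2d\big]\Big).$$

*Then $q$ is positive, and:*

*(a) if $f=q*\mathcal N_u$ with $u\ge1-p$, then $\int (f(x)/f(x+v))^\theta f(x)\,dx\le E_p(v)$ for all $v$;*

*(b) $\int E_p\,d\mathcal N_{p(1+r^2)}\le\exp(\theta(1+\theta)pH^+)$;*

*(c) $\|q-q*\mathcal N_{r^2}\|_1\le2rd(1+\rho)$.*

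Consider the hybrid process that uses Gaussian noise in its first $j$ steps and noise $\nu$ afterwards. Hybrids $j-1$ and $j$ differ only at step $j$, where the noise is added to a vector with law $q_j$, the law of $\Phi_j(X_{j-1})$. By data processing and Lemma 7(c),

$$
\mathrm{TV}(W_t,X_t)\le\sum_{j\le t}\tfrac12\|q_j*(\mathcal N_1-\nu)\|_1
\le2Trd(1+\rho)+\sum_{j\le t}\tfrac12\|q_j*\mathcal N_{r^2}*(\mathcal N_1-\nu)\|_1. \tag{6}
$$

Apply Lemma 6 with $f=q_j$, $\varpi=\mathcal N_{r^2}*(\mathcal N_1-\nu)$ and $\pi=\mathcal N_{1+r^2}$. Lemma 7 with $p=1$ gives $Z\le e^{\theta(1+\theta)H^+}$. Each term of the last sum is therefore at most $3x^{\theta/(1+2\theta)}$, where $x=\lambda_r(\nu)^2e^{(1+\theta)H^+}$. If $x\ge1$ the theorem is trivial. Otherwise it follows from $\theta/(1+2\theta)\ge\theta/2$. ∎

The uniform law on $N$ Gaussian vectors has $\lambda_r^2\lesssim d\log(N/r)/N$ (Lemma 17). So Theorem 5 already gives noise with entropy close to $H^+$, but the pool may be exponentially large. Mini-batches reduce it to polynomial size. Their bias is not exponentially small, so they need a further argument, given in Appendix A.3.

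**Theorem 8 (Mini-batch noise).** *Let $\theta,\delta\in(0,1/2]$ and $r=\delta/(4Td(1+\rho))$. Suppose that the positive integers $b$ and $N$ satisfy*

$$
N\ \ge\ 81\,d\,\Big(\frac{24bT}{\delta}\Big)^{2/\theta}\,e^{(1+\theta)H^+/b}\,\log\frac Nr. \tag{7}
$$

*Then there is a pool of $m=bN$ vectors for which the noise (3) has the following property. For every objective satisfying Assumption 1, every dataset and every $t\le T$,*

$$\mathrm{TV}(W_t,X_t)\le\delta.$$

*A pool of independent standard Gaussian vectors has this property with $\delta$ replaced by a random variable of mean at most $\delta$.*

**Corollary 9 (Generalization).** *With the noise of Theorem 8, the generalization error differs from that of the Gaussian method by at most $2C\delta$. In particular, for full gradients and an $L$-Lipschitz objective,*

$$
\mathrm{err}_{\mathrm{gen}}\le\frac{2C\gamma}{n\sigma}\sqrt{\sum_{t=1}^T\big(\mathbf g(t)+L^2\delta\big)}+2C\delta,
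$$

*where $\mathbf g(t)$ is evaluated along the discrete-noise trajectory. The data-batch version of Lemma 2 transfers in the same way.*

**Proof.** For fixed $S$, the function $\mathcal L(\cdot,\mathcal D)-\mathcal L(\cdot,S)$ takes values in $[-C,C]$, and the averaged squared gradient norm takes values in $[0,L^2]$. Apply Theorem 8 to both, and then Lemma 2. ∎

**Remark 10 (Entropy and pool size).** Put $\ell=\log(dT/\delta)+\log\log(3+\rho)$. For $b\le d$, the smallest $N$ allowed by (7) has $\log N\le(1+\theta)H^+/b+O(\ell/\theta)$. The entropy of the noise is then at most

$$\log\binom{bN}{b}\le b\log(eN)\le(1+\theta)H^++O(b\ell/\theta).$$

Taking $b=\lceil\theta^2H^+/\ell\rceil$ gives entropy $(1+O(\theta))H^++O(\ell/\theta)$ and a pool of size $e^{O(\ell/\theta^2)}$.

**Remark 11 (Other guarantees).** Theorem 8 also transfers any other probability bound on a single Gaussian iterate, such as an optimization, sampling or last-iterate privacy guarantee. It does not compare whole trajectories, which are mutually singular.

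### 3.1 A Matching Lower Bound

The next theorem holds for every $\gamma M\in(0,1)$ and every Gaussian initialization $\mathcal N_{\sigma_0^2}$.

**Theorem 12.** *Let $\nu$ be any discrete law with Shannon entropy less than $H^-$. Let $n\ge1$, $L>0$ and $\delta\in(0,1)$. For every sufficiently large $T$, there are a distribution $\mathcal D$, a $\{0,1\}$-valued loss and an objective*

$$F(w,z)=\tfrac M2\|w\|^2-\langle c_z,w\rangle,\qquad\|c_z\|\le L,$$

*such that (1) with full gradients has $\mathrm{err}_{\mathrm{gen}}\ge1-\delta$. On the same problem, Gaussian noise has $\mathrm{err}_{\mathrm{gen}}\le L/(nM\sigma)$ at all times.*

*If $\nu$ has at most $e^H$ atoms, with $H<H^-$, it suffices that*

$$
T\ \ge\ \frac{(n+1)\log(5n/\delta)+d\log\big(1+5n\sigma_0\sqrt{d/\delta}/(\gamma L)\big)}{H^--H}. \tag{8}
$$

**Proof Sketch.** Each step multiplies volume by $e^{-H^-}$ and the number of noise histories by $e^{H}$. The iterate is therefore eventually confined to a set of tiny volume. The dataset translates this set, and for generic $c_z$ different translates hardly overlap. The dataset can then be read from the iterate. The full proof is in Appendix A.4. ∎

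If $d\ge n$ and $H$ is a constant factor below $H^-$, then (8) requires only logarithmically many multiples of $1/(\gamma M)$ steps. Beyond this horizon, Theorems 8 and 12 locate the threshold at $(1+o(1))\gamma Md$, whenever $\gamma M\to0$ and $\ell=o(\gamma Md)$.

## 4 Generalization with Independent Noise Coordinates

The coordinates of the noise (3) are dependent. We now consider i.i.d. coordinates with a fixed law $\mu$, and ask when a bound holds in every dimension. We use Lipschitz losses here, so a failure cannot come from reading the low-order digits of the output. In this section the gradients are full, and the following replaces Assumption 1.

**Assumption 13.** Each $F(\cdot,z)$ is $C^2$ with $\|\nabla^2F\|\le M$, and $\|\nabla F(w,z)-\nabla F(w,z')\|\le2L$. The loss is $L'$-Lipschitz in $w$. The initialization is independent of the data and the noise. Finally, $\mu=s\mu_a+(1-s)\mu_c$, where $s\in[0,1]$, the law $\mu_a$ has finite support, and the law $\mu_c$ has a density that is continuous outside a finite set.

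**Theorem 14.** *Let $\kappa=\gamma M>0$.*

*(a) If $s(1+\kappa)^2<1$, there is a constant $c(\mu,\kappa)$ such that, under Assumption 13, for all $d$, $n$ and $T$,*

$$\mathrm{err}_{\mathrm{gen}}\le c(\mu,\kappa)\,\frac{\gamma L\sqrt T}{n}\Big(\frac C\sigma+L'\Big).$$

*(b) Suppose that $s^{T/2}\big((1+\kappa)^T-1\big)\ge2nM/L$. Then, in some dimension, there is a problem satisfying Assumption 13 with $C=L'=1$ and $W_0=0$ on which $\mathrm{err}_{\mathrm{gen}}\ge1/3$.*

When $s(1+\kappa)^2>1$, the condition in (b) holds for some $T=O(\log n)$. Uniform noise has $s=0$, so it falls under (a) at every step size. So does noise that perturbs each coordinate by a Gaussian with probability greater than $1-(1+\gamma M)^{-2}\approx2\gamma M$. Random signs have $s=1$ and fall under (b) at every step size, although they carry $d$ bits of entropy.

Part (a) rests on the following inequality. With $\eta=0$, it would require $\mu$ to have finite Fisher information.

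**Lemma 15.** *For each $\eta\in(s,1)$ there is $J=J(\mu,\eta)<\infty$ such that, in every dimension and for every bounded $C^1$ function $u$ with bounded gradient,*

$$\|\mathbb E\nabla u(\zeta)\|^2\le J\operatorname{Var}u(\zeta)+\eta\,\mathbb E\|\nabla u(\zeta)\|^2,\qquad\zeta\sim\mu^{\otimes d}.$$

**Proof Sketch of Theorem 14.** Propagate the gradient of the expected loss backwards in time. A gradient step multiplies its squared norm by at most $(1+\kappa)^2$. A noise step multiplies it by $\eta$ and adds a variance term. These variances sum to at most $C^2/4$ over the whole run, which gives (a).

For (b), spread the signal of each example over many coordinates. A fraction $s^T$ of them receive only atoms. On those coordinates, a non-convex objective amplifies the signal by $(1+\kappa)^T$ without amplifying the noise. The full proofs are in Appendix B. ∎

## 5 Future Directions

The leading terms of our two entropy bounds differ by a factor $1+O(\gamma M)$, and we do not know whether $H^-$ is exact at larger step sizes. The contraction of log-volume in one step is about $\gamma\operatorname{tr}\nabla^2F$. This suggests replacing $Md$ by the Hessian trace along the trajectory, as (2) does for the Lipschitz constant.

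It is also open whether Theorem 12 holds for Lipschitz losses, and whether a pool much smaller than $T$ can preserve generalization. Finally, extending the method to state-dependent noise would bring it closer to SGD as used in practice.

## Appendix A: Proofs in Section 3

### A.1 Soft Covering

**Proof of Lemma 6.** We may assume $\lambda>0$ and $0<Z<\infty$. Since $f*\varpi$ has integral zero,

$$\tfrac12\|f*\varpi\|_1=\sup_{0\le h\le1}\langle f*\varpi,h\rangle.$$

Fix such an $h$ and a number $\Lambda>0$. For $j\in\mathbb Z$, let

$$f_j=f\,\mathbf 1\{2^j\le f<2^{j+1}\},\qquad R_j=\{y:f(y)\ge2^j/\Lambda\}.$$

Then

$$\langle f*\varpi,h\rangle=\sum_j\langle f_j*\varpi,h\mathbf 1_{R_j}\rangle+\sum_j\langle f_j*\varpi,h\mathbf 1_{R_j^c}\rangle.$$

For the first sum, Plancherel's theorem gives $\|f_j*\varpi\|_2\le\lambda\|f_j\|_2\le\lambda(2^{j+1}\|f_j\|_1)^{1/2}$. By Cauchy–Schwarz and $\sum_j\|f_j\|_1=1$, this sum is at most

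$$\lambda\Big(\sum_j2^{j+1}\operatorname{vol}(R_j)\Big)^{1/2}
=\lambda\Big(\int\sum_{j:\,2^j\le\Lambda f(y)}2^{j+1}\,dy\Big)^{1/2}\le2\lambda\sqrt\Lambda.$$

In the second sum the integrands are nonnegative, so we may replace $\varpi$ by $\pi$. If $f_j(x)>0$ and $x+v\notin R_j$, then $f(x)/f(x+v)>\Lambda$. By Markov's inequality, the second sum is at most $\Lambda^{-\theta}Z$. Choosing $\Lambda^{\theta+1/2}=Z/\lambda$ completes the proof. ∎

### A.2 Technical Lemmas

We repeatedly use the fact that a $C^1$ map of $\mathbb R^d$ whose derivative stays within a fixed distance less than $1$ of the identity is a diffeomorphism.

**Lemma 16.** *Let $G\sim\mathcal N_1$. Let $h:\mathbb R^d\to\mathbb R^d$ be $C^1$ with $\|h\|\le U$ and $\|Dh\|\le\omega\le1/4$ everywhere. For $0<\theta\le1$,*

$$D_{1+\theta}\big(G+h(G)\,\|\,G\big)\le\frac{1+\theta}2\Big(U^2+\frac43d\omega^2\Big).$$

**Proof.** The changes of variables $x\mapsto x+h(x)$ and $x\mapsto x-\theta h(x)$ give

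$$e^{\theta D_{1+\theta}}=\mathbb E\Big[e^{\theta\langle G,h\rangle+\theta\|h\|^2/2}\det(I+Dh)^{-\theta}\Big],$$

$$1=\mathbb E\Big[e^{\theta\langle G,h\rangle-\theta^2\|h\|^2/2}\det(I-\theta Dh)\Big].$$

The logarithm of the ratio of the two integrands is

$$\tfrac12\theta(1+\theta)\|h\|^2-\theta\log\det(I+Dh)-\log\det(I-\theta Dh).$$

Expand both log-determinants in traces of powers of $Dh$. The linear terms cancel. The remaining terms have total absolute value at most

$$d\sum_{j\ge2}\frac{(\theta+\theta^j)\omega^j}{j}\le\frac{\theta(1+\theta)d\omega^2}{2(1-\omega)}.$$

This bounds the ratio uniformly, and the lemma follows. ∎

**Proof of Lemma 7.** The density of $X_{t-1}$ is positive and $\Phi_t$ is a diffeomorphism, so $q$ is positive. Write $\alpha=1+\theta$.

To treat the first step like the others, represent $X_0=\Phi_0(X_{-1})+G_0$. Here $\Phi_0(x)=(1-\kappa)x$, $G_0\sim\mathcal N_1$, and $X_{-1}$ is an independent centered Gaussian with variance $(u_0-1)/(1-\kappa)^2$ per coordinate.

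*Step 1: shifting an iterate.* We claim that for all $t\ge-1$ and all $v$,

$$D_\alpha(X_t+v\,\|\,X_t)\le\alpha\kappa(1+\kappa)\|v\|^2. \tag{9}$$

For $t=-1$, the divergence is at most $\alpha\kappa\frac{(1-\kappa)^2}{1-2\kappa}\|v\|^2$, which implies (9).

For the induction step, put $v'=(1-\kappa)v$ and compare the pair $(X_{t-1}+v',X_t+v)$ with $(X_{t-1},X_t)$. Given that the first component equals $x+v'$, the second components are unit Gaussians with means $\Phi_t(x)+v$ and $\Phi_t(x+v')$. These means differ by at most $\|v-v'\|+\kappa\|v'\|=(2\kappa-\kappa^2)\|v\|$. By (4) and data processing, the left side of (9) is at most

$$\alpha\Big[\kappa(1+\kappa)(1-\kappa)^2+\tfrac12(2\kappa-\kappa^2)^2\Big]\|v\|^2\le\alpha\kappa(1+\kappa)\|v\|^2.$$

*Step 2: shifting after a gradient step and some noise.* Let $f=q*\mathcal N_u$ with $u\ge1/2$. Repeat the comparison with $v'=v$. The conditional means now differ by at most $\kappa\|v\|$, so

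$$D_\alpha(f(\cdot-v)\,\|\,f)\le\alpha\kappa(1+\kappa)\|v\|^2+\frac{\alpha\kappa^2\|v\|^2}{2u}\le\alpha\kappa(1+2\kappa)\|v\|^2. \tag{10}$$

*Step 3: shifting after a gradient step alone.* Define $\Psi(y)=\Phi_t^{-1}(\Phi_t(y)+v)$. By (5),

$$\|\Psi(y)-y\|\le\frac{\|v\|}{1-\kappa},\qquad\|\Psi(y)-y-v\|\le\frac{\kappa\|v\|}{1-\kappa}.$$

Moreover, $D\Psi(y)-I=D\Phi_t(\Psi(y))^{-1}\big[D\Phi_t(y)-D\Phi_t(\Psi(y))\big]$. Hence

$$\|D\Psi-I\|\le\min\Big\{\frac{2\kappa}{1-\kappa},\ \frac{\rho\|v\|}{(1-\kappa)^2}\Big\}\le\frac14. \tag{11}$$

Compare $(X_{t-2}+v,\Psi(X_{t-1}))$ with $(X_{t-2},X_{t-1})$. Given that the first component equals $x+v$, the second components are distributed as $\Phi_{t-1}(x+v)+G+h(G)$ and $\Phi_{t-1}(x+v)+G$. Here, with $y=\Phi_{t-1}(x)+G$,

$$h(G)=\big[\Psi(y)-y-v\big]-\big[\Phi_{t-1}(x+v)-\Phi_{t-1}(x)-v\big].$$

Put $\omega=2\kappa/(1-\kappa)$, so that $\omega^2\le5\kappa^2$. Then $\|h\|\le\omega\|v\|$ and $\|Dh\|\le\omega$. Applying $\Phi_t$ to the second components produces the laws $q(\cdot-v)$ and $q$. Therefore (4), (9) and Lemma 16 give

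$$D_\alpha(q(\cdot-v)\,\|\,q)\le\alpha\big[\kappa(1+4\kappa)\|v\|^2+4\kappa^2d\big]. \tag{12}$$

*Proof of (a).* The integral equals $\exp(\theta D_\alpha(f(\cdot-v)\|f))$. If $u\ge1/2$, use (10). Otherwise $p>1/2$, and the claim follows from (12) and data processing.

*Proof of (b).* Put $c=\theta(1+\theta)\kappa(1+4\kappa)$ and $u=p(1+r^2)$. Then $2cu\le2.3\kappa$, so

$$\log\int e^{c\|v\|^2}d\mathcal N_u=-\frac d2\log(1-2cu)\le\frac{cud}{1-2.3\kappa}\le\theta(1+\theta)\,p\,\kappa d\,(1+9\kappa)(1+r^2).$$

Since $\kappa d(1+9\kappa)r^2\le1$, adding $8\theta(1+\theta)p\kappa^2d$ gives at most $\theta(1+\theta)pH^+$.

*Proof of (c).* Condition on $X_{t-2}$. Apply Lemma 16 to the displacement $\Psi(y)-y$, using (11), and let $\theta\downarrow0$. Pinsker's inequality then gives

$$\|q(\cdot-v)-q\|_1\le\|v\|\Big(\frac1{(1-\kappa)^2}+\frac{4d\rho^2}{3(1-\kappa)^4}\Big)^{1/2}\le2\sqrt d\,(1+\rho)\|v\|.$$

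Average over $v\sim\mathcal N_{r^2}$, for which $\mathbb E\|v\|\le r\sqrt d$. ∎

**Lemma 17.** *Let $\nu$ be uniform on $N$ independent standard Gaussian vectors, and let $r\le1/(4d)$. Then*

$$\mathbb E\lambda_r(\nu)\le9\sqrt{d\log(N/r)/N}.$$

**Proof.** Let $\Delta(\xi)=\hat\nu(\xi)-e^{-\|\xi\|^2/2}$. Frequencies with $\|\xi\|>\sqrt N/r$ contribute at most $2e^{-N/2}\le2/\sqrt N$.

Cover the remaining ball by a net of mesh $1/\sqrt{dN}$ and size $K\le(3N\sqrt d/r)^d$. Then $\log(2K)\le3d\log(N/r)$. The Lipschitz constant of $\Delta$ has expectation at most $2\sqrt d$, so passing to the net costs at most $2/\sqrt N$ in expectation.

At each net point, the real and imaginary parts of $\Delta$ are centered averages of $N$ independent variables in $[-1,1]$. By Hoeffding's lemma, the expected maximum of $|\Delta|$ over the net is at most $2\sqrt{2\log(2K)/N}$. Adding the three terms proves the claim. ∎

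### A.3 Main Theorem

**Proof of Theorem 8.** Draw the pool i.i.d. from $\mathcal N_1$. We bound the right side of (6) by a quantity that depends only on the pool and has mean at most $\delta$. The first term of (6) equals $\delta/2$ by the choice of $r$.

*Reduction to a convolution.* Partition $[m]$ uniformly at random into $b$ blocks of size $N$, and draw one element uniformly from each block. By symmetry, the result is a uniform $b$-subset. Thus $\nu$ is the average over partitions of $\nu_1*\dots*\nu_b$, where $\nu_l$ is uniform on the vectors $a_j/\sqrt b$ of block $l$. By the triangle inequality, it suffices to prove the same expected bound for each fixed partition.

*Expansion.* Writing $\nu_l=\mathcal N_{1/b}+(\nu_l-\mathcal N_{1/b})$ gives

$$q*\mathcal N_{r^2}*(\nu_1*\dots*\nu_b-\mathcal N_1)=\sum_{\emptyset\ne I\subseteq[b]}f_I*\varpi_I.$$

Here $q$ is any of the laws $q_j$ in (6). With $k=|I|$, $p=k/b$, and products denoting convolutions,

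$$f_I=q*\mathcal N_{(1-p)(1+r^2)},\qquad\varpi_I=\mathcal N_{pr^2}*\prod_{l\in I}(\nu_l-\mathcal N_{1/b}).$$

The measure $\varpi_I$ has total mass zero and is dominated by

$$\pi_I=\mathcal N_{pr^2}*\prod_{l\in I}(\nu_l+\mathcal N_{1/b}).$$

Let $\lambda_l$ be the bias at resolution $r$ of the uniform law on the unscaled vectors of block $l$. Sharing the damping factor equally among the $k$ factors shows that $\sup|\hat\varpi_I|\le\lambda_I$, where $\lambda_I$ is the product of the numbers $\lambda_l$ over $l\in I$. Lemmas 6 and 7(a) now give

$$\tfrac12\|f_I*\varpi_I\|_1\le3(\lambda_I^{2\theta}Z_I)^{1/(1+2\theta)},\qquad Z_I=\int E_p\,d\pi_I. \tag{13}$$

The right side does not depend on the objective, the dataset or the time step.

*Averaging over the pool.* The measures $\nu_l$ are independent and each has mean $\mathcal N_{1/b}$. Hence $\mathbb E\pi_I=2^k\mathcal N_{p(1+r^2)}$, and Lemma 7(b) gives

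$$\mathbb EZ_I\le2^ke^{\theta(1+\theta)kH^+/b}.$$

Also $\mathbb E\lambda_I=(\mathbb E\lambda_1)^k$. By Lemma 17 and (7),

$$x:=(\mathbb E\lambda_1)^2e^{(1+\theta)H^+/b}\le\Big(\frac\delta{24bT}\Big)^{2/\theta}<1.$$

By Hölder's inequality, the expectation of the bound in (13) is at most

$$3(\mathbb E\lambda_I)^{2\theta/(1+2\theta)}(\mathbb EZ_I)^{1/(1+2\theta)}\le3(2x^{\theta/2})^k\le3\Big(\frac\delta{12bT}\Big)^k.$$

Summing over nonempty $I$ gives $3\big[(1+\frac\delta{12bT})^b-1\big]\le\delta/(2T)$. The sum in (6) has at most $T$ terms, so the total bound has mean at most $\delta$. Some pool attains a value no larger than the mean. ∎

### A.4 The Lower Bound

**Proof of Theorem 12.** Let $a=1-\gamma M$ and $\epsilon=\delta/4$. Let $\mathcal D$ be uniform on a set of size $K=\lceil n/\epsilon\rceil\le5n/\delta$. Solving the linear recursion gives $W_T=V+v_S$, where

$$V=a^TW_0+\sigma\sum_{t=1}^Ta^{T-t}\zeta_t,\qquad v_S=\frac{1-a^T}{nM}\sum_{i=1}^nc_{z_i}.$$

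With Gaussian noise, $V$ is Gaussian with covariance at least $\sigma^2I$. Replacing one example moves $v_S$ by at most $2L/(nM)$. Pinsker's inequality and Lemma 3 give the stated Gaussian bound.

Now use the noise $\nu$. Suppose that some set of at most $e^{HT}$ noise sequences has probability at least $1-\epsilon$, where $H<H^-$. This is immediate if $\nu$ has at most $e^H$ atoms. In general, choose $H$ strictly between the entropy of $\nu$ and $H^-$. Such a set then exists for all large $T$, by the law of large numbers for $-\log\nu(\zeta_t)$.

We also have $\|W_0\|\le\sigma_0\sqrt{d/\epsilon}$ with probability at least $1-\epsilon$. A ball of radius $R$ has volume at most $(2\pi e/d)^{d/2}R^d$. Hence, with probability at least $1-2\epsilon$, the vector $V$ lies in a deterministic union of balls $\Omega$ with

$$\operatorname{vol}(\Omega)\le e^{-(H^--H)T}\big(\sigma_0\sqrt{2\pi e/\epsilon}\big)^d.$$

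Draw the $c_z$ independently and uniformly from $[-L/\sqrt d,L/\sqrt d]^d$. If $S$ and $S'$ differ as multisets, some $c_z$ appears in $v_S-v_{S'}$ with a coefficient of absolute value at least $\gamma/n$. So $v_S-v_{S'}$ has density at most $(n\sqrt d/(2\gamma L))^d$.

Let $\hat S(w)$ be the unique multiset $S'$ of size $n$ with $w-v_{S'}\in\Omega$. If there is no unique one, let it be empty. A union bound and (8) give

$$\Pr[\hat S(W_T)\ne S]\le2\epsilon+K^n\operatorname{vol}(\Omega)\Big(\frac{n\sqrt d}{2\gamma L}\Big)^d\le3\epsilon.$$

Fix vectors $c_z$ for which this probability is at most $3\epsilon$, and set $\mathcal L(w,z)=\mathbf 1\{z\notin\hat S(w)\}$. The expected training loss is at most $3\epsilon$. The population loss is always at least $1-n/K\ge1-\epsilon$. ∎

## Appendix B: Proofs in Section 4

### B.1 The Gradient Inequality

**Proof of Lemma 15.** Let $p$ be the density of $(1-s)\mu_c$. On the open set where $p$ is continuous and positive, it can be approximated from below by smooth compactly supported functions. Since $1-s>1-\eta$, we can choose such a function $0\le p_0\le p$ with

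$$\eta_0:=1-\int p_0<\eta,\qquad J_0:=\int\frac{(p_0')^2}{p}<\infty.$$

Let $g$ be a bounded $C^1$ function on $\mathbb R$ with bounded derivative. Integration by parts gives

$$\int g'\,d\mu=-\int(g-\mathbb E_\mu g)\,p_0'\,dx+\int g'\,d(\mu-p_0).$$

Since $0\le\mu-p_0\le\mu$, Cauchy–Schwarz bounds the absolute value of the right side by $\sqrt{J_0\operatorname{Var}_\mu g}+\sqrt{\eta_0\mathbb E_\mu(g')^2}$. Therefore, with $J=J_0/(1-\eta_0/\eta)$,

$$(\mathbb E_\mu g')^2\le J\operatorname{Var}_\mu g+\eta\,\mathbb E_\mu(g')^2.$$

Apply this to $g_j(x)=\mathbb Eu(\zeta_1,\dots,\zeta_{j-1},x,\zeta_{j+1},\dots,\zeta_d)$ and sum over $j$. We have $\mathbb Eg_j'=\mathbb E\partial_ju$, and $\mathbb E(g_j')^2\le\mathbb E(\partial_ju)^2$ by Jensen's inequality. The centered variables $g_j(\zeta_j)-\mathbb Eu$ are projections of $u(\zeta)$ onto mutually orthogonal subspaces. Hence $\sum_j\operatorname{Var}g_j\le\operatorname{Var}u$. ∎

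### B.2 Proofs for the Main Theorem

**Proof of Theorem 14(a).** Choose $\eta>s$ with $\eta(1+\kappa)^2<1$. Fix datasets $S,S'$ that differ in one example, and put $f=\mathcal L(\cdot,z)$. By mollification, we may assume that $f$ is $C^1$.

Interpolate linearly, with parameter $\tau\in[0,1]$, between the gradient maps of $S$ and $S'$. The resulting map $\Phi$ satisfies $\|D\Phi\|\le1+\kappa$. Its derivative $h=\partial_\tau\Phi$ satisfies $\|h\|\le2\gamma L/n$.

Let $W_t$ be the process with map $\Phi$, and put $Y_t=\Phi(W_{t-1})$. Define

$$u_T=f,\qquad v_t(y)=\mathbb Eu_t(y+\sigma\zeta),\qquad u_{t-1}=v_t\circ\Phi.$$

These functions are bounded and $C^1$ with bounded gradients. The chain rule gives

$$\frac d{d\tau}\mathbb Ef(W_T)=\sum_{t=1}^T\mathbb E\langle\nabla v_t(Y_t),h(W_{t-1})\rangle. \tag{14}$$

Set $\Gamma_t=\mathbb E\|\nabla v_t(Y_t)\|^2$ and $V_t=\mathbb E\operatorname{Var}(u_t(W_t)\mid W_{t-1})$. The sequence $u_t(W_t)$ is a martingale ending at $f(W_T)$, so $\sum_tV_t\le C^2/4$. Applying Lemma 15 conditionally on $W_{t-1}$ gives

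$$\Gamma_t\le\frac J{\sigma^2}V_t+\eta\,\mathbb E\|\nabla u_t(W_t)\|^2.$$

The last expectation is at most $(1+\kappa)^2\Gamma_{t+1}$ for $t<T$, and at most $L'^2$ for $t=T$. Summing over $t$ yields

$$\sum_{t=1}^T\Gamma_t\le\frac{JC^2/(4\sigma^2)+L'^2}{1-\eta(1+\kappa)^2}.$$

By Cauchy–Schwarz, the absolute value of (14) is at most $\frac{2\gamma L\sqrt T}{n}(\sum_t\Gamma_t)^{1/2}$. Integrate over $\tau$ and apply Lemma 3. ∎

**Proof of Theorem 14(b).** Let $\mathcal D$ be uniform on $[2n]$. Take $d=2nk$, and divide the coordinates into blocks $w^{(z)}\in\mathbb R^k$, one for each $z$. We will let $k\to\infty$ with all other parameters fixed.

*The objective.* Let $\mathcal A\subset\mathbb R$ be the finite set of all numbers $\sigma(x_1+\dots+x_t)$, where $0\le t\le T$ and the $x_i$ are atoms of $\mu$. Put $R=L(1+\kappa)^T/(M\sqrt k)$. For large $k$, distinct points of $\mathcal A$ are more than $8R$ apart.

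Choose a $C^1$ function $\psi$ supported in $[-4,4]$, with $|\psi'|\le1$ and $\psi(x)=x$ on $[-1,1]$. Define $U$, up to a constant, and $F$ by

$$U'(x)=-MR\sum_{y\in\mathcal A}\psi\Big(\frac{x-y}R\Big),\qquad F(w,z)=\sum_{j=1}^dU(w_j)-\frac L{\sqrt k}\sum_{j=1}^kw_j^{(z)}.$$

This objective satisfies Assumption 13.

*The dynamics.* Let $m_z$ be the multiplicity of $z$ in $S$. Call a coordinate *clean* if all of its $T$ noise values are atoms. Coordinates are clean independently, each with probability $s^T$. By induction, a clean coordinate of block $z$ equals, at time $t$, a point of $\mathcal A$ plus

$$\frac{m_zL\big((1+\kappa)^t-1\big)}{nM\sqrt k}\ \in[0,R].$$

Let $\Delta$ be this offset for $m_z=1$ and $t=T$. At time $T$, a clean coordinate lies in $\mathcal A$ if $m_z=0$. It is at distance at least $\Delta$ from $\mathcal A$ if $m_z\ge1$.

Every coordinate differs from its accumulated noise by $O(k^{-1/2})$. Restricted to the event that the coordinate is not clean, the law of the accumulated noise has no atoms. So the probability that a coordinate is not clean and ends within distance $\Delta$ of $\mathcal A$ tends to zero.

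By the law of large numbers and Markov's inequality, the following hold for all blocks with probability tending to one:

- if $m_z=0$, at least $s^Tk/2$ coordinates of block $z$ lie in $\mathcal A$;
- if $m_z\ge1$, at most $s^Tk/4$ of them are at distance less than $\Delta$ from $\mathcal A$.

*The loss.* Let $E\subset\mathbb R^k$ be the set of vectors with at least $s^Tk/2$ coordinates in $\mathcal A$. Define the $1$-Lipschitz loss

$$\mathcal L(w,z)=\max\{0,\,1-\operatorname{dist}(w^{(z)},E)\}.$$

On the event above, the loss equals $1$ whenever $m_z=0$. If $m_z\ge1$, then

$$\operatorname{dist}(W_T^{(z)},E)\ge\Delta\sqrt{s^Tk/4}=\frac{L\,s^{T/2}\big((1+\kappa)^T-1\big)}{2nM}\ge1,$$

so the loss equals $0$. At least half of the points $z$ are absent from $S$. Hence $\mathrm{err}_{\mathrm{gen}}\ge1/2-o(1)$, which exceeds $1/3$ for large $k$. ∎
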